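# On the inner tolerance of the generalized shift-splitting method for saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salkuyeh, Masoudi and Hezari proved that the modified generalized shift-splitting iteration converges for all shifts $\alpha,\beta>0$. In this paper, we determine how accurately its inner system, with coefficient matrix $S$, must be solved for this to remain true in exact arithmetic. We take the worst case over all problems with $\|S\|\le\kappa\alpha$, symmetric (1,1)-block $A$ with $\lambda_{\min}(A)\ge a\alpha$, and symmetric positive semidefinite (2,2)-block. For fixed $a>0$ and $\kappa\to\infty$, the critical relative residual tolerance is asymptotic to $\varphi\kappa^{-3/2}$, where $\varphi=a$ for $a\le2$ and $\varphi=2\sqrt{a-1}$ for $a\ge2$. The conjugate gradient method, used as the inner solver, attains this threshold with the same constant. By contrast, the tolerance $1/\kappa$ suffices for a fixed polynomial inner solver. Finally, we consider flexible GMRES with the relaxed preconditioner, for a fixed matrix with constraint block $B$ and $\beta\to0$. The tolerance $\theta\beta/\|B\|$ is always safe if $\theta<2$, and for every $\theta>2$ it fails on some problem.

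## 1 Introduction

We are concerned with the linear system

$$
\mathcal Au\equiv\begin{pmatrix}A&B^T\\-B&C\end{pmatrix}u=b. \tag{1}
$$

Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), $C\in\mathbb R^{m\times m}$ is symmetric positive semidefinite, and $B\in\mathbb R^{m\times n}$ has rank $m\le n$. Applications and solution methods are surveyed in [4]. All norms below are Euclidean, and arithmetic is exact.

Shift-splitting was introduced by Bai, Yin and Su [3]. Cao, Du and Niu [7] applied it to (1) with $C=0$, and Chen and Ma [8] allowed two different shifts. Salkuyeh, Masoudi and Hezari [13] treated $C\ne0$ with the modified generalized shift-splitting (MGSS) preconditioner

$$
\mathcal P_{MGSS}=\tfrac12(\Omega+\mathcal A),\qquad \Omega=\operatorname{diag}(\alpha I,\beta I).
$$

Their Theorem 1 states that $\Gamma=(\Omega+\mathcal A)^{-1}(\Omega-\mathcal A)$ has spectral radius less than one for all $\alpha,\beta>0$. They also introduced a relaxed preconditioner (RMGSS), with $\alpha=0$, for which GMRES needs at most $m+1$ steps. Both results assume exact solves with

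$$
S=\alpha I+A+B^T(\beta I+C)^{-1}B .
$$

For practical use, they suggest the conjugate gradient (CG) method for these solves. In their GMRES experiments it is stopped at relative residual $10^{-2}$ or after 40 steps. Morikuni [11] also tested an inexact generalized shift-splitting method, and noted that his guarantees do not cover it.

Inexact inner solves have been studied for several related methods. Bai, Golub and Ng [1] gave sufficient conditions for the inexact HSS iteration, and Bramble, Pasciak and Vassilev [6] did so for Uzawa methods with nonlinear inner solvers. Bai and Rozložník [2] analyzed the attainable accuracy of general splittings. The closest sharp results known to us are due to Güttel and Nyman [9]; see also [10]. They bound the residuals of flexible GMRES in terms of inner residuals for the whole system. They attain the bound with inner GMRES, using a nonsymmetric matrix whose order is at least the total number of inner steps. We know of no earlier threshold for the tolerance of the MGSS iteration.

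In this paper, we find this threshold in the worst case, including its asymptotic constant. The main point is that CG attains it. One SPD matrix of fixed order makes CG commit nearly the most harmful admissible error, in most steps of an infinite outer iteration. The constant also shows that a nonzero (2,2)-block can make the method less robust.

The paper is arranged as follows. Section 2 treats arbitrary inner solvers, and Section 3 treats CG. Section 4 deals with a damped iteration and with the relaxed preconditioner. Section 5 concludes the paper.

## 2 The inexact generalized shift-splitting iteration

Let $\eta>0$ and $r=(r_1;r_2)$. With an inexact inner solve, Algorithm 1 of [13] takes the following form.

**Algorithm 1.** Approximation $z=(z_1;z_2)$ of $\mathcal P_{MGSS}^{-1}r$.

1. Compute $w=2\left(r_1-B^T(\beta I+C)^{-1}r_2\right)$.
2. Find $z_1$ such that $\xi=w-Sz_1$ satisfies $\|\xi\|\le\eta\|w\|$.
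3. Compute $z_2=(\beta I+C)^{-1}(Bz_1+2r_2)$.

For a given $\xi$, these steps are equivalent to

$$
(\Omega+\mathcal A)z=2r-(\xi;0). \tag{2}
$$

The *inexact MGSS iteration* is $u^{(k+1)}=u^{(k)}+z^{(k)}$, where $z^{(k)}$ is obtained from $r^{(k)}=b-\mathcal Au^{(k)}$ by Algorithm 1. We call it *MGSS-CG* if Step 2 is carried out by CG, started from zero and stopped at the first iterate that meets the tolerance. No cap is placed on the number of CG steps.

Let $a>0$ and $\gamma=\kappa-1-a>0$. The *general class* consists of all problems (1), of any size, such that

$$
\lambda_{\min}(A)\ge a\alpha,\qquad \|S\|\le\kappa\alpha .
$$

The *restricted class* consists of those that also have $C=0$. For either class, let $\eta_*(a,\kappa)$ be the infimum of the tolerances for which some run of the inexact iteration, on some problem in the class, does not converge to the solution. Define $\eta_{CG}(a,\kappa)$ in the same way for MGSS-CG. Clearly $\eta_*\le\eta_{CG}$.

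Put $c_*=\max\{a-2,0\}$ for the general class and $c_*=0$ for the restricted class, and let $\varphi=(a+c_*)/\sqrt{1+c_*}$. Thus $\varphi=a$ for the restricted class, while for the general class

$$
\varphi=\min_{c\ge0}\frac{a+c}{\sqrt{1+c}}=\begin{cases}a,&a\le2,\\ 2\sqrt{a-1},&a\ge2.\end{cases} \tag{3}
$$

Replacing $\mathcal A,u,b$ by $\Omega^{-1/2}\mathcal A\Omega^{-1/2},\ \Omega^{1/2}u,\ \Omega^{-1/2}b$ turns both shifts into 1. It changes $S$ and $w$ only by scalar factors, so it affects neither the stopping test nor CG. **We therefore take $\alpha=\beta=1$ in all proofs except that of Theorem 5.** For $\Re\nu\ge0$, define

$$
F(\nu)=I+\nu A+\nu^2B^T(I+\nu C)^{-1}B .
$$

This is the Schur complement of the (2,2)-block in $I+\nu\mathcal A$. The first lemma is an instance of the small-gain argument of Zames [15].

**Lemma 1.** *Let $0<\omega\le1$, and suppose that $\|SF(\nu)^{-1}\|\le\Lambda$ whenever $\Re\nu=1-\omega$. If $\eta(1+\Lambda)<1$, then every run of $u^{(k+1)}=u^{(k)}+\omega z^{(k)}$ converges to the solution.*

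*Proof.* By (2), the errors $e^{(k)}=u^{(k)}-u$ satisfy

$$
e^{(k+1)}=\big((1-\omega)I+\omega\Gamma\big)e^{(k)}-\omega(I+\mathcal A)^{-1}(\xi^{(k)};0). \tag{4}
$$

The matrix multiplying $e^{(k)}$ has spectral radius less than one by [13, Theorem 1]. Hence $(z_1^{(k)})$ is the sum of a geometrically decaying sequence determined by $e^{(0)}$ and a causal convolution of $(\xi^{(k)})$ with a geometrically decaying kernel.

To find the symbol of this convolution, insert sequences proportional to $\lambda^k$, with $|\lambda|=1$ and $\lambda\ne1$. Then $(\lambda-1)e=\omega z$, and (2) becomes

$$
(I+\nu\mathcal A)z=-(\xi;0),\qquad \nu=1+\frac{2\omega}{\lambda-1},\qquad \Re\nu=1-\omega. \tag{5}
$$

The symbol is therefore $-F(\nu)^{-1}$.

Let $X_j=(\sum_{k\le j}\|\xi^{(k)}\|^2)^{1/2}$. Since $w=Sz_1+\xi$, causality and Parseval's identity give

$$
X_j\le\eta\big(K_0+(1+\Lambda)X_j\big),
$$

with $K_0$ independent of $j$. So $(X_j)$ is bounded and $\xi^{(k)}\to0$. Now (4) gives $e^{(k)}\to0$. ∎

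**Lemma 2.** *For every problem in either class and every real $t$, we have $\|F(it)^{-1}\|\le\sqrt{\gamma+\varphi^2}/\varphi$.*

*Proof.* Let $x\in\mathbb C^n$ be a unit vector, and put

$$
y=t(I+t^2C^2)^{-1/2}Bx,\qquad p=y^*y,\qquad q=y^*Cy .
$$

Then $x^*F(it)x=1-p+it(x^*Ax+q)$. Since $\|B^T(I+C)^{-1}B\|\le\gamma$, the Cauchy–Schwarz inequality yields

$$
p^2\le y^*(I+C)y\cdot y^*(I+C)^{-1}y\le(p+q)\,t^2\gamma .
$$

Let $p_1=\min\{p,1\}$. Considering $p\le1$ and $p\ge1$ separately, we get $t^2\gamma\ge p_1^2/(1+q)$. Moreover, $(a+q)^2/(1+q)\ge\varphi^2$. This follows from (3) in the general class and from $q=0$ in the restricted class. Therefore

$$
|x^*F(it)x|^2\ge(1-p_1)^2+\frac{\varphi^2}{\gamma}p_1^2\ge\frac{\varphi^2}{\gamma+\varphi^2}.
$$

The claim follows because $\|F(it)x\|\ge|x^*F(it)x|$. ∎

**Theorem 1.** *For either class, if $\gamma>c_*$, then*

$$
\frac{\varphi}{\varphi+\kappa\sqrt{\gamma+\varphi^2}}\ \le\ \eta_*(a,\kappa)\ \le\ \frac{\varphi}{\kappa\sqrt{\gamma-c_*}} .
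$$

*Proof.* The lower bound follows from Lemma 2 and Lemma 1 with $\omega=1$.

For the upper bound, let $c=c_*$ and $g=(1+c)\gamma$. Take $A=aI_2$, $B=\sqrt g\,I_2$ and $C=cI_2$, so that $S=\kappa I_2$. For $t=(g-c^2)^{-1/2}$ we have $t^2g=1+t^2c^2$. Hence $F(it)=i\sigma I_2$, where

$$
\sigma=t(a+c)\le\varphi/\sqrt{\gamma-c}.
$$

Identify $\mathbb R^2$ with $\mathbb C$, and put

$$
\lambda=\frac{it+1}{it-1},\qquad z=\Big(1;\frac{it\sqrt g}{1+itc}\Big),\qquad e^{(k)}=\frac{\lambda^kz}{\lambda-1}.
$$

By (5), these are the errors of a run with $\xi^{(k)}=-i\sigma\lambda^k$ and $w^{(k)}=(\kappa-i\sigma)\lambda^k$. Its relative inner residuals are at most $\sigma/\kappa$. It does not converge, since $|\lambda|=1$. ∎

**Remark 1.** Let $\alpha=\beta=10^{-3}$, $\lambda_{\min}(A)\ge1$ and $\|S\|\le10^3$. Theorem 1 gives $6.31\cdot10^{-8}<\eta_*<6.33\cdot10^{-8}$ for the general class, but $\eta_*>7\cdot10^{-7}$ for the restricted class. These are worst-case values, and a particular problem may tolerate much larger errors.

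**Remark 2.** The inner solver in the last proof rotates its right-hand side, which no fixed polynomial in $S$ can do. In fact, fixed polynomials have a better threshold. Suppose that $\xi=\psi(S)w$ for a fixed real polynomial $\psi$ with $\|\psi(S)\|\le\eta\le1/\kappa$. Then $z_1=\tilde S^{-1}w$, where

$$
\tilde S=S(I-\psi(S))^{-1}\succeq S/(1+\eta).
$$

Thus (2) is an exact step in which $\alpha I$ is replaced by the SPD matrix $\alpha I+\tilde S-S$. After a block diagonal congruence, [13, Theorem 1] shows that the iteration converges.

## 3 The conjugate gradient method as the inner solver

The CG polynomial depends on $w$. We use this dependence to make the CG residual imitate a rotation of $w$ through a right angle.

Let $E$ be symmetric of order $n\ge3$ with simple eigenvalues, and let $w$ have a nonzero component along each eigenvector. For $j<n$, let $\pi_j$ be the monic polynomial of degree $j$ for which $\pi_j(E)w$ is orthogonal to $w,Ew,\dots,E^{j-1}w$. The vectors $\pi_j(E)w$ are nonzero and depend continuously on $w$. Put

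$$
f(w)=\pi_{n-2}(E)w .
$$

This map is homogeneous of degree one. Replacing $E$ by $\sigma E+\sigma'I$, with $\sigma\ne0$, multiplies it by $\sigma^{n-2}$. The next lemma is a special case of the duality for discrete orthogonal polynomials of de Boor and Saff [5].

**Lemma 3.** *Let $E=\operatorname{diag}(\mu_1,\dots,\mu_n)$, $L_i=\prod_{j\ne i}(\mu_i-\mu_j)^{-1}$ and $y=(L_i/w_i)_{i=1}^n$. If $v$ is the orthogonal projection of $Ey$ onto $y^\perp$, then $f(w)=v/\|v\|^2$.*

*Proof.* The number $y^TE^jw=\sum_iL_i\mu_i^j$ is a divided difference of $\mu^j$. It equals 0 for $j\le n-2$ and 1 for $j=n-1$. Hence $v\in y^\perp=\operatorname{span}\{w,\dots,E^{n-2}w\}$. Since $v-Ey$ is a multiple of $y$, we also have $v^TE^jw=0$ for $j\le n-3$ and $v^TE^{n-2}w=1$. So $v$ is a multiple of $f(w)$, and $v^Tf(w)=1$. ∎

From now on, the first two coordinates of $\mathbb R^n$ are identified with $\mathbb C$.

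**Lemma 4.** *For every $\delta\in(0,1)$ there exist*

- *a symmetric positive semidefinite matrix $E$, of some order $n$, whose leading $2\times2$ block is a multiple of $I_2$,*
- *a finite union $\mathcal T$ of closed arcs of the unit circle, whose complement has length at most $\delta$, and*
- *a number $\delta'>0$*

*with the following property. Let $0<\eta\le\delta'$, and let $S$ be a positive multiple of $I-\eta^{1/(n-2)}E$. Suppose that $\big\|w/\|w\|-(\zeta;0)\big\|\le\delta'$ for some $\zeta\in\mathcal T$. Then $S$ is SPD, CG for $Sz_1=w$ with tolerance $\eta$ stops at step $n-2$, and its residual satisfies*

$$
\big\|\xi-\eta\|w\|(i\zeta;0)\big\|\le\delta\eta\|w\| .
$$

*Proof.* **Step 1: reduction to the map $f$.** Let $\epsilon=\eta^{1/(n-2)}$. The $j$th CG residual is

$$
\frac{\pi_j(E)w}{\pi_j(1/\epsilon)}=\epsilon^j(1+O(\epsilon))\,\pi_j(E)w, \tag{6}
$$

because the zeros of $\pi_j$ lie in $[0,\|E\|]$. Suppose that $E$ and $\mathcal T$ have the listed properties, and that $f(\zeta;0)$ is defined and satisfies

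$$
\big\|f(\zeta;0)-(1-\delta/2)(i\zeta;0)\big\|<\delta/2\qquad(\zeta\in\mathcal T). \tag{7}
$$

Then $\|f(\zeta;0)\|<1$ and $\|f(\zeta;0)-(i\zeta;0)\|<\delta$. By compactness, both inequalities persist with a uniform margin for unit vectors $w$ near $(\zeta;0)$. For these $w$, the norms $\|\pi_j(E)w\|$ are uniformly bounded below. For small $\eta$, (6) then shows that the stopping test fails for $j<n-2$ and holds for $j=n-2$, with the asserted residual. So it suffices to achieve (7).

**Step 2: the matrix and the plane.** Let $M$ be a large even integer and $n=M+3$. Put

$$
\psi(t)=\sin t\cos t,\qquad t_j=(j+\tfrac18)\pi/M\quad(1\le j\le M).
$$

The numbers $\psi(t_j)$ are distinct and nonzero. For small $d>0$, the matrix

$$
E=\operatorname{diag}\big(d,\,-d,\,\psi(t_1),\dots,\psi(t_M),\,2\big)
$$

therefore has simple eigenvalues. Let $d\to0$ with $M$ fixed. Then $|L_1|$ has exact order $1/d$, $L_2/L_1\to-1$, and the other $L_i$ have finite nonzero limits.

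We define $W\in\mathbb R^{n\times2}$ through the vectors $w(t)=W(\cos t,\sin t)^T$. Their first $n-1$ entries are

$$
w_1=\cos t,\qquad w_2=\sin t,\qquad w_{j+2}=M^{3/4}\,\frac{L_{j+2}}{L_1}\,\sin(t-t_j)\quad(1\le j\le M).
$$

Let $W_0$ consist of these $n-1$ rows of $W$, and let $E_0$ be the corresponding block of $E$. Then

$$
W_0^TW_0=I_2+O(d^2),\qquad W_0^TE_0W_0=\operatorname{diag}(d,-d)+O(d^2).
$$

Let $\lambda=d+O(d^2)$ be the larger eigenvalue of the pencil $(W_0^TE_0W_0,\,W_0^TW_0)$. The matrix $W_0^T(\lambda I-E_0)W_0$ is positive semidefinite of rank one. It can be written as $(2-\lambda)xx^T$, with $x=\sqrt d\,\big((0,1)^T+O(d)\big)$. Take $x^T$ as the last row of $W$. Then

$$
W^TEW=\lambda W^TW,\qquad w_n=\sqrt d\,(\sin t+O(d)),\qquad W\to(I_2;0). \tag{8}
$$

**Step 3: evaluation of $f$.** Let $\mathcal T_0$ be the set of $t\in[0,2\pi]$ at distance at least $\delta/32$ from $\frac\pi2\mathbb Z$, and at least $\delta/(16M)$ from each set $t_j+\pi\mathbb Z$. Its complement has length at most $\delta/2$. For small $d$ and $t\in\mathcal T_0$, no entry of $w(t)$ vanishes.

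As $d\to0$, the matrix $E$ tends to a limit $E^0$. The vector $y$ of Lemma 3 satisfies, uniformly on $\mathcal T_0$,

$$
\frac{y}{L_1}\to y^0=\Big(\frac1{\cos t},\ -\frac1{\sin t},\ \Big(\frac{M^{-3/4}}{\sin(t-t_j)}\Big)_{j=1}^M,\ 0\Big).
$$

Hence $v/L_1$ tends to the projection $v^0$ of $(E^0-\psi(t)I)y^0$ onto $(y^0)^\perp$. Since $\psi(t_j)-\psi(t)=\cos(t+t_j)\sin(t_j-t)$, we have

$$
(E^0-\psi(t)I)y^0=\Big(-\sin t,\ \cos t,\ \big(-M^{-3/4}\cos(t+t_j)\big)_{j=1}^M,\ 0\Big).
$$

This vector is within $M^{-1/4}$ of $(ie^{it};0)$.

The inner product of $(ie^{it};0)$ with $y^0$ has modulus $1/|\psi(t)|$. Also, some $t_j$ is within $\pi/(2M)$ of $t$ modulo $\pi$, so $\|y^0\|\ge(2/\pi)M^{1/4}$. Consequently

$$
\|v^0-(ie^{it};0)\|\le M^{-1/4}\Big(1+\frac{\pi}{2|\psi(t)|}\Big).
$$

On $\mathcal T_0$, the function $|\psi|$ has a positive lower bound independent of $M$. Choose first $M$ large and then $d$ small. By Lemma 3,

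$$
\|L_1f(w(t))-(ie^{it};0)\|\le\delta/4\qquad(t\in\mathcal T_0). \tag{9}
$$

**Step 4: normalization.** Let $U=W(W^TW)^{-1/2}$. Define $\zeta(t)$ by $U\zeta(t)=w(t)/\|w(t)\|$, and put $\mathcal T=\zeta(\mathcal T_0)$. By (8), $U\to(I_2;0)$ and $\zeta(t)\to e^{it}$ uniformly as $d\to0$. For small $d$, the complement of $\mathcal T$ thus has length at most $\delta$, and (9) gives

$$
\|L_1f(U\zeta)-U(i\zeta)\|<\delta/2\qquad(\zeta\in\mathcal T).
$$

Pass to an orthonormal basis that begins with the columns of $U$. By (8), the leading block of $E$ becomes $\lambda I_2$. As $n-2$ is odd, there is a real $\sigma$ with $\sigma^{n-2}=(1-\delta/2)L_1$. Replace $E$ by $\sigma E+\sigma'I$, with $\sigma'$ large enough to make it positive semidefinite. This gives (7). ∎

**Theorem 2.** *Let $a>0$, $c\ge0$ and $\theta>(a+c)/\sqrt{1+c}$. There exist $n$ and $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and $\alpha,\beta>0$, there is a problem (1) with this $n$ and*

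$$
m=2,\qquad \lambda_{\min}(A)=a\alpha,\qquad C=c\beta I,\qquad \|S\|\le\kappa\alpha,
$$

*on which MGSS-CG with $\eta=\theta\kappa^{-3/2}$ diverges. The residuals grow exponentially for every nonzero $r^{(0)}$ in a cone with nonempty interior. Moreover, the condition number of $S$ tends to 1 as $\kappa\to\infty$.*

*Proof.* Put $\tau=\theta\sqrt{1+c}$ and $\Delta=\tau-a-c>0$. Take $E$ and $\mathcal T$ from Lemma 4, with a value of $\delta$ to be fixed at the end. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\kappa\to\infty$ with $\delta$ fixed, and are uniform in the iterates. The constants $K_1,K_2$ depend only on $a,c,\theta$.

**Step 1: the problem.** Let $S=\kappa(I-\eta^{1/(n-2)}E)$, and write

$$
S-(1+a)I=\begin{pmatrix}gI_2&gH\\ gH^T&R\end{pmatrix}.
$$

Here $g=\kappa(1+o(1))$, $H=o(1)$ and $R=\kappa(I+o(1))$. With $h=((1+c)g)^{-1/2}$, define

$$
A=\begin{pmatrix}aI_2&0\\0&A_2\end{pmatrix},\quad A_2=aI+R-gH^TH,\quad B=h^{-1}(I_2\ \ H),\quad C=cI_2 .
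$$

Then $I+A+B^T(I+C)^{-1}B=S$ and $A_2=\kappa(I+o(1))$. So the matrices have the stated properties for large $\kappa$. Note that

$$
\kappa^{-1}=(1+c)h^2(1+o(1)),\qquad \eta=\tau(1+c)h^3(1+o(1)).
$$

**Step 2: one iteration.** Write the residual as $r=(p;s;q)$, with $p,q\in\mathbb R^2=\mathbb C$ and $s\in\mathbb R^{n-2}$. By homogeneity, we may take $\|r\|=1$ in this step. We have

$$
w=-\frac{2}{(1+c)h}\big((q;0)+o(1)\big),\qquad \|\xi\|\le\eta\|w\|=2\tau h^2(|q|+o(1)). \tag{10}
$$

With $z=(z_p;z_s;z_q)$ and $\xi=(\xi_p;\xi_s)$, equation (2) reads

$$
\begin{aligned}
(1+a)z_p+h^{-1}z_q&=2p-\xi_p,\\
(I+A_2)z_s+h^{-1}H^Tz_q&=2s-\xi_s,\\
-h^{-1}(z_p+Hz_s)+(1+c)z_q&=2q .
\end{aligned}
$$

Since $\|(I+\mathcal A)^{-1}\|\le1$, we have $z=O(1)$. The three equations give, in turn,

$$
z_q=O(h),\qquad z_s=2(1+c)h^2s+o(h^2),\qquad z_p=-2hq+O(h^2).
$$

Substituting once more, we obtain

$$
z_q=2hp+2(1+a)h^2q+o(h^2),\qquad z_p=-2hq+2(1+c)h^2p+o(h^2).
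$$

The next residual is $r-\mathcal Az=-\big(r-(\xi;0)-z\big)$. The iteration commutes with a change of sign, so we follow the vectors $(-1)^kr^{(k)}$. They obey

$$
\begin{aligned}
p^+&=p\cos2h+q\sin2h-2ch^2p-\xi_p+o(h^2),\\
q^+&=q\cos2h-p\sin2h-2ah^2q+o(h^2),\\
s^+&=\big(1-2(1+c)h^2\big)s-\xi_s+o(h^2).
\end{aligned}
$$

Call a step *good* if $|q|\ge\|r\|/5$ and $q/|q|\in\mathcal T$. For large $\kappa$, (10) shows that $\|\xi+2\tau h^2(iq;0)\|\le5\tau h^2$ in every step. In a good step, Lemma 4 applied to $-w$ improves this bound to $3\tau\delta h^2$.

Introduce $P=(q-ip)/2$ and $Q=(q+ip)/2$. Then $q=P+Q$ and $\|r\|^2=2|P|^2+2|Q|^2+\|s\|^2$. The recurrence becomes

$$
\begin{aligned}
P^+&=e^{-2ih}P+h^2\big[\Delta P+(\tau-a+c)Q+\varepsilon_1\big],\\
Q^+&=e^{2ih}Q+h^2\big[-(\tau+a+c)Q-(\tau+a-c)P+\varepsilon_2\big],\\
s^+&=s+h^2\big[-2(1+c)s+\varepsilon_3\big].
\end{aligned} \tag{11}
$$

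For large $\kappa$, the vector $\varepsilon=(\varepsilon_1;\varepsilon_2;\varepsilon_3)$ has norm at most $K_1\|r\|$ in every step, and at most $K_1\delta\|r\|$ in a good step.

**Step 3: one revolution.** We sum (11) over a period, as in the method of averaging [14]. Consider the cone

$$
\mathcal K=\{\,r:\ |Q|\le|P|/2,\ \ \|s\|\le|P|\,\}.
$$

Start in $\mathcal K$ with $|P_0|=1$, and let $N=\lceil\pi/h\rceil$. Each step of (11) is an isometry plus a term $O(h^2)\|r\|$. Thus, for $0\le j\le N$,

$$
P_j=e^{-2ihj}P_0+O(h),\qquad Q_j=e^{2ihj}Q_0+O(h),\qquad s_j=s_0+O(h). \tag{12}
$$

In particular, $\|r_j\|\le2$ and $q_j=\chi(2hj)+O(h)$, where $\chi(t)=P_0e^{-it}+Q_0e^{it}$. As $|\chi|\ge1/2$, we have $|q_j|\ge\|r_j\|/5$.

For $0\le t\le2\pi$, the point $\chi/|\chi|$ goes once around the unit circle, with speed

$$
\frac{|P_0|^2-|Q_0|^2}{|\chi(t)|^2}\ge\frac13 .
$$

The complement of $\mathcal T$ consists of a fixed number of arcs, of total length at most $\delta$. So at most $3\delta/(2h)+O(1)\le\delta N$ of the $N$ steps fail to be good. The norms of the $N$ vectors $\varepsilon$ therefore add up to at most $4K_1\delta N$.

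Multiply the first line of (11) at step $j$ by $e^{2ih(j+1)}$, and the second by $e^{-2ih(j+1)}$. Sum each of the three lines over $0\le j<N$, and insert (12). The terms coupling $P$ and $Q$ contribute only $O(h^2)$, because $|\sum_{j<N}e^{\pm4ihj}|\le1$. Hence, up to errors of norm at most $K_2\delta Nh^2$,

$$
\begin{aligned}
e^{2ihN}P_N&=(1+\Delta Nh^2)P_0,\\
e^{-2ihN}Q_N&=\big(1-(\tau+a+c)Nh^2\big)Q_0,\\
s_N&=\big(1-2(1+c)Nh^2\big)s_0 .
\end{aligned}
$$

Fix $\delta\in(0,1)$ with $K_2\delta\le\Delta/3$. For large $\kappa$ we obtain

$$
|P_N|\ge1+\tfrac23\Delta Nh^2,\qquad |Q_N|\le\tfrac12+\tfrac13\Delta Nh^2,\qquad \|s_N\|\le1+\tfrac13\Delta Nh^2 .
$$

So the iterate is again in $\mathcal K$ after $N$ steps, and $|P|$ has grown by at least a fixed factor greater than one. Repeating the argument, and using (12) for the intermediate steps, proves exponential growth. ∎

**Theorem 3.** *For either class and every fixed $a>0$,*

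$$
\lim_{\kappa\to\infty}\kappa^{3/2}\eta_{CG}(a,\kappa)=\lim_{\kappa\to\infty}\kappa^{3/2}\eta_*(a,\kappa)=\varphi .
$$

*Proof.* Theorem 1 gives the limit for $\eta_*$. For every $\theta>\varphi$, Theorem 2 with $c=c_*$ gives $\eta_*\le\eta_{CG}\le\theta\kappa^{-3/2}$ for large $\kappa$. ∎

**Remark 3.** Theorem 2 shows that MGSS-CG diverges on some problem at every sufficiently small fixed tolerance. It also shows that no safe threshold can depend on the condition number of $S$ alone. The case $c=0$ covers the methods of [7] and [8] with positive shifts.

## 4 The damped iteration and the relaxed preconditioner

The exponent $3/2$ is tied to the factor $1/2$ in $\mathcal P_{MGSS}$. Omitting that factor halves the correction and permits a much larger tolerance.

**Theorem 4.** *Let $\alpha,\beta>0$ and $\lambda_{\min}(A)\ge a\alpha$, with $a>0$. Every run of $u^{(k+1)}=u^{(k)}+\frac12z^{(k)}$ converges to the solution if*

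$$
\eta<\Big(1+4(1+1/a)\sqrt{\operatorname{cond}(S)}\Big)^{-1}.
$$

*In particular, for fixed $a$, a tolerance of order $\kappa^{-1/2}$ suffices in both classes.*

*Proof.* Let $\Re\nu=1/2$. Then $|\nu|\ge1/2$, and $\nu^{-1}=1-\lambda$ with $|\lambda|=1$ and $\lambda\ne1$. We have

$$
F(\nu)/\nu=(1-\lambda)I+A+B^T(I+C-\lambda I)^{-1}B .
$$

Also, $\Re\,(1+c-\lambda)^{-1}\ge\frac1{2(1+c)}$ for every $c\ge0$. Since $S\succeq(1+a)I$, it follows that

$$
|x^*F(\nu)x|\ge\tfrac14x^*(S-I)x\ge\frac{a}{4(1+a)}\,x^*Sx .
$$

Hence $\|S^{1/2}F(\nu)^{-1}S^{1/2}\|\le4(1+1/a)$. Lemma 1 applies with $\omega=1/2$ and $\Lambda=4(1+1/a)\sqrt{\operatorname{cond}(S)}$. Finally, $\operatorname{cond}(S)\le\kappa$ in both classes. ∎

We now use Algorithm 1 as a preconditioner. As it is nonlinear, we take restarted flexible GMRES [12], denoted by FGMRES($k$), as the outer method. A cycle ends after $k$ steps or at a breakdown, and minimizes the residual over the directions generated. Scalar factors in the preconditioner are immaterial here, so $\alpha=0$ gives the RMGSS preconditioner.

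A small $\beta$ clusters the spectrum of the exactly preconditioned RMGSS matrix [13, Remark 2]. The next theorem shows that, in the worst case, the tolerance must decrease in proportion to $\beta$. Part (i) uses the usual one-step field-of-values estimate.

**Theorem 5.** *(i) Fix $\mathcal A$ and $0<\theta<2$. For all sufficiently small $\alpha\ge0$ and $\beta>0$, FGMRES($k$) with Algorithm 1 and $\eta\le\theta\beta/\|B\|$ converges for every $k\ge1$, every initial residual and every inner solver.*

*(ii) For every $\theta>2$ there is a matrix $\mathcal A$ with $n=m=2$ and $C=0$ that has the following property. Let $\alpha=0$, let $\beta$ be sufficiently small, and use CG with $\eta=\theta\beta/\|B\|$. Then there is a nonzero initial residual that FGMRES($k$) never reduces, whatever the value of $k$.*

*Proof.* In this proof we omit the factors 2 from Algorithm 1 and from (2).

(i) Let $\|r\|=1$. Then $\|\xi\|\le\eta+\theta\|r_2\|$. Since $\mathcal A$ is nonsingular, (2) shows that $z$ stays bounded as $\alpha,\beta\to0$. Hence $\mathcal Az=r-(\xi;0)+o(1)$, uniformly in $r$. Using $\|r_1\|\|r_2\|\le1/2$, we get

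$$
r^T\mathcal Az\ge1-\theta/2-o(1),\qquad \|\mathcal Az\|\le3+o(1).
$$

So the first step of every cycle reduces the residual norm by a fixed factor less than one. Later steps cannot increase it.

(ii) Choose $\epsilon>0$ such that $t_0=2+\epsilon^2<\theta$, and put $\sigma=\sqrt{\theta/t_0}>1$. Let

$$
A=\begin{pmatrix}\epsilon&1\\1&2/\epsilon\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\0&\sigma\end{pmatrix},\qquad C=0 .
$$

Then $\eta=\sigma t_0\beta$. As $\beta\to0$, the eigenvalues of $S=A+\beta^{-1}B^TB$ satisfy $\beta s_1\to1$ and $\beta s_2\to\sigma^2$. Its unit eigenvectors $y_1,y_2$ can be chosen to tend to the coordinate vectors.

Let $x(t)=y_1+ty_2/(s_2-s_1)$, let $\varrho(t)$ be its Rayleigh quotient for $S$, and put $\xi(t)=(\varrho(t)I-S)x(t)$. Uniformly for bounded $t\ge0$,

$$
\varrho(t)=s_1+O(\beta),\qquad x(t)\to(1,0)^T,\qquad \xi(t)\to(0,-t)^T .
$$

One CG step for the right-hand side $\varrho(t)x(t)$ produces $x(t)$, with relative residual $\beta(t+o(1))$.

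The continuous function $\|Ax\|^2+\|Bx\|^2+\xi^TAx$ of $t$ tends to $t_0-t$. It therefore vanishes at some $t=t_0+o(1)$. For this $t$, take

$$
r=\mathcal A(x;0)+(\xi;0).
$$

By the choice of $t$, the vector $r$ is orthogonal to $\mathcal A(x;0)$.

For the input $r$, Algorithm 1 has $w=\varrho x$. Since $t_0<\sigma t_0$, CG stops after one step, and the output is $z=(x;0)$. So the first outer step makes no progress, and the second Arnoldi vector is a multiple of $\mathcal A(x;0)$.

For the input $\mathcal A(x;0)$, we have $w=Sx=s_1\,x(ts_2/s_1)$. The relative residual after one CG step is $\beta(\sigma^2t_0+o(1))>\eta$. Hence CG takes a second step, which is exact, and the output is again $(x;0)$. The cycle breaks down with residual $r$, and every restart repeats it. ∎

**Remark 4.** With exact inner solves, GMRES solves the problem in (ii) in at most three steps. The failure in (ii) is proved for a specially chosen residual, whereas the divergence in Theorem 2 occurs on an open set.

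## 5 Conclusion

We have determined how far the unconditional convergence of the MGSS iteration extends to inexact inner solves. Over the problems with $\lambda_{\min}(A)\ge a\alpha$ and $\|S\|\le\kappa\alpha$, the critical tolerance is $(\varphi+o(1))\kappa^{-3/2}$ for fixed $a$ and large $\kappa$. The same value holds for CG, so in this worst-case sense CG is no safer than an arbitrary solver that meets the residual test. For $a>2$, admitting a nonzero (2,2)-block lowers the constant from $a$ to $2\sqrt{a-1}$. A fixed polynomial solver or a halved correction allows a larger tolerance. For flexible GMRES with the relaxed preconditioner and $\beta\to0$, the constant 2 in the tolerance $2\beta/\|B\|$ cannot be increased.
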